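# Efficient Scheduling of Elastic and Inelastic Traffic Is No Better Than Time Sharing in the Worst Case, Assuming Strong One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaramillo and Srikant showed that one max-weight rule can schedule best-effort (elastic) and deadline-constrained (inelastic) traffic optimally, at the cost of an exhaustive search in every frame. We determine how much of this optimum can be guaranteed by a scheduler that has polynomial computation to react to each frame's arrivals. Precomputation, queue lengths and convergence time are unrestricted.

We consider perfect channels and inelastic links that do not interfere with one another. Each inelastic link independently receives a frame's worth of packets with probability $\lambda$ and may lose a fraction $p$ of its packets. A time-sharing rule that ignores the arrivals delivers the fraction $\theta=p/(1-\lambda(1-p))$ of any feasible elastic rate vector. Assuming almost optimally secure one-way functions, we prove that no larger fraction can be guaranteed on general interference graphs, for every fixed $p,\lambda\in(0,1)$. When $\lambda\to0$, exponentially secure one-way functions suffice. The bound holds even if the elastic links form disjoint cells of constant size, so that each class alone is trivial to schedule.

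## I. Introduction

A wireless network that carries real-time and best-effort traffic can give the two classes separate frames, or it can schedule them together. Building on the frame model of [2], Jaramillo and Srikant [1] gave a joint scheduler and congestion controller for general interference graphs. It meets the loss requirements of the inelastic flows and comes within $O(\epsilon)$ of the optimal utility. Since it solves a max-weight problem in every frame, they also simulated a greedy substitute, which did almost as well on a ten-link network. We ask whether any efficient scheduler can keep the guarantee.

For elastic traffic on fixed channels the answer is yes. Pick-and-compare [3] and adaptive CSMA [4] attain the full capacity region with little work per slot. The hardness theorem of Shah, Tse and Tsitsiklis [5] applies only when the queues must also be polynomially bounded. Frame-based CSMA is likewise asymptotically optimal for periodic deadline traffic [6]. With random arrivals or channels, performance bounds are known for particular algorithms, such as largest-deficit-first [7], [8] and linear-memory randomized policies [9]. They leave open the existence of a better algorithm.

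NP-hardness does not settle the question, because the interference graph is fixed and the scheduler has unlimited time to study it. Hardness with preprocessing, as in Feige and Jozeph [10], needs an adversarial input after the preprocessing. Hardness under independent random deletions, as in Reichman and Shinkar [11], does not allow preprocessing. Here we must handle preprocessing and independent random inputs together.

Our contributions are the following:

1. We show that time sharing among at most $n+2$ stored schedules, where $n$ is the number of links, guarantees the elastic flows a fraction $\theta=p/(1-\lambda(1-p))$ of any feasible rates. This holds in the model of Section II, where inelastic links do not interfere with one another.
2. Assuming almost optimally secure one-way functions, we construct networks in which no polynomial-size scheduler that meets the loss requirements does appreciably better. In these networks the optimal scheduler carries the inelastic traffic at almost no cost to the elastic flows, and each class alone can be served by a fixed schedule.
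3. We prove the same bound from exponentially secure one-way functions when $\lambda$ tends to zero, however slowly.

We know of no earlier bound on the elastic throughput that an arbitrary efficient scheduler can deliver under loss constraints when queues are unrestricted.

## II. Network Model

We use a special case of the model in [1]. There are $n$ links, each of which is either elastic or inelastic. The links that transmit in a slot must form an independent set of an interference graph. Channels are perfect, and a scheduled link can deliver one packet per slot. A frame has $T$ slots.

At the start of a frame, each inelastic link is *active* with probability $\lambda$, independently over links and frames. An active link receives $T$ packets, which expire at the end of the frame. For $T=1$ these are Bernoulli arrivals. We write $A$ for the set of active links. Each inelastic link may lose at most a fraction $p$ of its packets. Throughout, no two inelastic links interfere.

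We call the network a *$K$-cell network* if its elastic links are partitioned into cells of $K$ links, and two elastic links interfere exactly when they share a cell. Without the elastic traffic, such a network can deliver every inelastic packet. Without the inelastic traffic, round robin gives each elastic link $T/K$ packets per frame, and no scheduler gives more on average. Only the interference between the two classes is nontrivial.

## III. Problem Formulation

Let $\mu_l$ be the lower limit of the time average of the expected number of packets that link $l$ delivers per frame. We credit an elastic link with a packet whenever it is scheduled. A scheduler *supports* an elastic rate vector $x$ if
$$
\mu_l\ge(1-p)\lambda T\ \text{ for inelastic } l,\qquad \mu_l\ge x_l\ \text{ for elastic } l. \tag{1}
$$
Stable deficit counters and queues imply (1). We call $x$ *feasible* if some scheduler supports it. With no extra reward for inelastic service, the problem of [1] is to maximize $\sum_l U_l(x_l)$ over feasible $x$.

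A scheduler has *size $S$* if it works as follows. Before each frame it selects a Boolean circuit with at most $S$ gates, using the whole past, randomness and unlimited computation. The circuit then maps that frame's set $A$ to $T$ independent sets.

Polynomial size covers every algorithm with polynomial time per frame and polynomially many bits of memory, including those with precomputed tables. It also covers the greedy heuristic of [1]. It excludes a table with one entry for every $A$, which could store an optimal policy.

If P = NP, the max-weight step itself takes polynomial time, so a complexity assumption is needed. Let $f:\{0,1\}^\kappa\to\{0,1\}^\kappa$ be computed by circuits of size polynomial in $\kappa$. A circuit *inverts* $f$ if, given $f(u)$ for uniform $u$, it outputs a preimage.

**Assumption E (exponential security).** For some such $f$, some $c\in(0,1)$ and all large $\kappa$, circuits of size $2^{c\kappa}$ invert $f$ with probability at most $2^{-c\kappa}$.

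**Assumption O (almost optimal security).** For some such $f$, all constants $\alpha,\gamma>0$ and all large $\kappa$, circuits of size $\kappa^\alpha$ invert $f$ with probability at most $2^{-(1-\gamma)\kappa}$.

Assumption O says that efficient inversion is not exponentially better than guessing. Assumptions of this strength are used in [12], [13]. A random function, given as an oracle, has both properties even against preprocessing [14].

## IV. Solution Using Time Sharing

Define
$$
\rho=\lambda(1-p),\qquad \theta=\frac{p}{1-\rho}.
$$

**Theorem 1.** In any network of Section II, if $x$ is feasible, then $\theta x$ is supported by a scheduler that ignores $A$ and draws one of at most $n+2$ fixed independent sets in each frame. ⋄

*Proof.* Let $\mu$ be the service vector of a scheduler that supports $x$. The convex hull of the independent sets is compact and closed under decreasing coordinates toward zero, so it contains $\mu/T$. By Carathéodory's theorem, $\mu/T$ is the mean of a distribution on at most $n+1$ independent sets.

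In each frame, with probability $\theta$, draw a set from this distribution and use it in every slot. Otherwise schedule all the inelastic links. An elastic link receives at least $\theta x_l$. An inelastic link is scheduled, independently of its arrivals, with probability at least $\theta\rho+1-\theta=1-p$. ∎

If packets could wait, the distribution in this proof would by itself offer every link the rate $\mu_l$. The loss comes from deadlines combined with random arrivals. It disappears at $\lambda=1$, in agreement with [6].

## V. Hard Networks and Their Analysis

This section gives the construction and the results. The proofs are in the appendices.

Let $N\to\infty$ be a scale parameter. We call an object *small* if its size is $N^{O(1)}$. Limits over small circuits are uniform over circuits of size $N^\alpha$, for each fixed $\alpha$. We treat two regimes together:

- *Dense:* Assumption O holds and $\lambda\in(0,1)$ is fixed.
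- *Sparse:* Assumption E holds and $\lambda=\lambda_N\to0$, with $\lambda_N\ge1/N$.

Fix $p,\delta\in(0,1)$ and put $\eta=p\delta/10$. In the dense regime set $q=s=1$ and $\lambda_0=\lambda$. In the sparse regime set $q=\lfloor\eta/\lambda\rfloor$, $s=\lceil\log_2(1/\lambda)\rceil$ and $\lambda_0=\eta/2$. In both regimes, for large $N$,
$$
q<2^s,\qquad q\lambda\ge\lambda_0,\qquad (q-1)\lambda\le\eta. \tag{2}
$$
We also use the constants
$$
\eta_0=\lambda_0\eta,\qquad r=\lceil1/\eta\rceil,\qquad \xi=\frac{\eta\eta_0}{2r},\qquad L=\frac{\ln(1/\xi)}{\xi}.
$$

### A. Locks and Menus

A *layer* consists of $m$ groups of $q$ inelastic links, where $N\le m\le N^{O(1)}$. The links of a group have distinct nonzero labels in $\{0,1\}^s$. A *word* $y\in(\{0,1\}^s)^m$ names the set $Y(y)$ that contains, from each group $i$, the link labelled $y_i$ if there is one.

The first lemma gives a *lock*. Every word has a key, but an efficient algorithm can find keys only for words that match the arrivals about as well as a blind guess.

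**Lemma 1.** For every layer there is a small circuit $V$ with the following properties.

1. For every word $y$ there is a witness $\omega$ with $V(y,\omega)=1$.
2. If a small circuit maps the layer's active set $A$ to a pair $(y,\omega)$, then
$$
\Pr\big[V(y,\omega)=1,\ |A\cap Y(y)|>\lambda|Y(y)|+\eta_0m\big]=o(1).\quad\diamond
$$

The next lemma will force a scheduler that serves many cells to produce a key. It provides *menus*, each of which is a set of *options*, and a set of weighted *tokens*. Each option *blocks* some links of the layer and *uses* some tokens. A *selection* takes at most one option from each menu. Its *weight* is the total weight of the tokens it uses, each counted once.

**Lemma 2.** Let $V$ be a small circuit on pairs $(y,\omega)$ that accepts at least one pair. There are small sets of menus and tokens, with the number of options per menu bounded independently of $N$, such that the following hold.

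1. If $V(y,\omega)=1$, some selection takes an option from every menu, blocks no link of $Y(y)$, and has weight at most $1$.
2. There is a small circuit that, given a selection of weight at most $L$ from at least a fraction $\eta_0$ of the menus, outputs a pair $(y,\omega)$ accepted by $V$. In all but $\eta_0m$ groups, the selection blocks every link outside $Y(y)$. ⋄

Elastic links in different cells do not interfere, so they cannot keep the weight of a selection low. We enforce this through the inelastic links of later layers.

### B. The Network

Build layers $j=1,\dots,r$ in order. Let $\mathcal P_j$ denote the token set of layer $j$, and put
$$
m_j=N\Big(1+\sum_{j'<j}|\mathcal P_{j'}|\Big),\qquad \Lambda_j=m_jq\lambda,\qquad B_j=\lceil(1-p+2\eta)\Lambda_j\rceil .
$$
Layer $j$ has $m_j$ groups, and $\Lambda_j$ is its mean number of active links. Let $V_j$ be its lock from Lemma 1, with the extra check $|Y(y)|\le B_j$. Lemma 2, applied to $V_j$, gives its menus and tokens. Since $r$ is constant, all these objects are small.

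For each $j'<j$, we attach tokens of layer $j'$ to groups of layer $j$. A set of tokens *touches* a group if one of them is attached to it. We choose the attachments so that, for every $Z\subseteq\mathcal P_{j'}$:

- **(A1)** if $Z$ has weight at most $1$, it touches at most $2\xi m_j$ groups of layer $j$;
- **(A2)** if $Z$ has weight above $L$, it touches all but at most $2\xi m_j$ of them.

Such attachments exist. Attach a token of weight $w$ to each group independently with probability $1-e^{-\xi w}$. A set of weight $w$ then misses each group with probability $e^{-\xi w}$. By Hoeffding's inequality, the fraction missed is within $\xi$ of its mean for all $Z$, except with probability $2^{|\mathcal P_{j'}|+1}e^{-2\xi^2m_j}$. This is below $1$ for large $N$.

There is one cell for each $r$-tuple of menus, one from each layer. Its elastic links are the $r$-tuples of options from those menus, and they all interfere with each other. An elastic link interferes with an inelastic link of layer $j$ in exactly two cases:

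- its $j$th option blocks that link;
- for some $j'<j$, its $j'$th option uses a token attached to that link's group.

Call this network $\mathcal G_N$.

### C. Converse Results

We first show that an unrestricted scheduler serves both classes almost fully.

**Lemma 3.** For large $N$, there is a randomized rule that maps $A$ to an independent set of $\mathcal G_N$ containing a link from every cell. In each layer, outside a fixed set of at most $\eta m_j$ groups, every link is scheduled with probability greater than $1-p$ given that it is active. ⋄

For an independent set, let $W$ be the fraction of cells it meets. Let $D_j$ be its number of active links in layer $j$ divided by $\Lambda_j$, and put $D=\frac1r\sum_jD_j$.

**Lemma 4.** If a small circuit maps $A$ to an independent set of $\mathcal G_N$, then for large $N$,
$$
E[D+(1-\rho)W]\le1+9\eta.\quad\diamond
$$

The line $D+(1-\rho)W=1$ joins the points $(D,W)=(1,0)$ and $(\rho,1)$. These are the two modes of the scheduler in Theorem 1. Removing the exceptional groups and equalizing the cells gives our main result.

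**Theorem 2.** Fix $T\ge1$ and $p,\delta\in(0,1)$. Suppose either that Assumption O holds and $\lambda\in(0,1)$ is fixed, or that Assumption E holds and $1/N\le\lambda_N\to0$. Then there is a constant $K$ and, for all large $N$, a $K$-cell network with $N\le n\le N^{O(1)}$ links, such that:

1. The rate $(1-\delta)T/K$ at every elastic link is feasible, with every loss constraint met strictly.
2. For each constant $\alpha$ and all large $N$, if a scheduler of size $n^\alpha$ supports $x$, then the average of $x_l$ over the elastic links is at most $(\theta+\delta)T/K$. ⋄

Since $\delta$ is arbitrary, the constant in Theorem 1 is best possible under these assumptions. Jensen's inequality gives the consequence for the objective of [1].

**Corollary 1.** In the setting of Theorem 2, let all $n_e$ elastic links have the same concave nondecreasing utility $U$. The optimal utility is at least $n_eU((1-\delta)T/K)$. For large $N$, a polynomial-size scheduler that meets the loss constraints attains at most $n_eU((\theta+\delta)T/K)$, with any congestion controller that keeps the queues stable. For $U=\log$, the gap per link is at least $\log\frac{1-\delta}{\theta+\delta}$. ⋄

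For example, $p=0.1$ and $\lambda=0.6$ give $\theta=5/23$, so efficient schedulers lose about 78% of the elastic throughput. For sporadic traffic $\theta$ tends to $p$. In that case, the best efficient guarantee comes from giving the elastic flows only those frames that the inelastic flows can afford to lose.

## VI. Conclusions

With deadlines and random arrivals, limited computation costs throughput, and longer queues cannot recover it. Under the stated assumptions, the worst-case share of the optimal elastic rates available to efficient schedulers is exactly $p/(1-\lambda(1-p))$. The $O(\epsilon)$ guarantee of [1] therefore has no polynomial-size counterpart on general interference graphs, even when each traffic class alone is trivial.

The construction is an existence proof with very large constants, and its interference pattern is not geometric. It does not conflict with the good performance of greedy scheduling on small networks. We do not know whether Assumption E suffices for fixed $\lambda$.

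## Appendix A: Proof of Lemma 1

We state a fact and prove an auxiliary lemma first.

**Fact 1.** If $Z\subseteq\mathbb F_2^\nu$ has density at least $\tau$, then $Z+H=\mathbb F_2^\nu$ for some subspace $H$ with $|H|\le2\nu/\tau$. ⋄

Indeed, adding a uniformly random generator to $H$ squares the uncovered density in expectation. After $\lceil\log_2(\nu/\tau)\rceil$ well-chosen generators, that density is at most $e^{-\nu}<2^{-\nu}$. Membership in $H$ can be tested by a circuit of size polynomial in $\nu$.

A *total problem* is a family of polynomial-size circuits $R_\nu$ such that every $z\in\{0,1\}^\nu$ has a witness $\omega$ with $R_\nu(z,\omega)=1$. The next lemma adapts the hashing method of Impagliazzo and Levin [15]. Obtaining totality by shifts follows Hubáček, Naor and Yogev [16].

**Lemma 5.**

(a) Under Assumption O, for every $\gamma>0$ there is a total problem for which polynomial-size circuits find witnesses for at most $2^{\gamma\nu}$ instances, when $\nu$ is large.

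(b) Under Assumption E, there are $c'>0$ and a total problem for which circuits of size $2^{c'\nu}$ find witnesses for at most a fraction $2^{-c'\nu}$ of the instances, when $\nu$ is large. ⋄

*Proof.* (a) Take $\kappa=\nu$. Assumption O, applied to constant circuits, shows that every fibre of $f$ has at most $2^{\gamma\nu/3}$ elements. So the image of $f$ has density at least $2^{-\gamma\nu/3}$. Take $H$ from Fact 1, and accept $u$ as a witness for $z$ if $f(u)+z\in H$.

Suppose a polynomial-size circuit solves $J$ instances. After its input is shifted by a suitable element of $H$, it inverts at least $J/|H|$ image points. Each such point has probability at least $2^{-\nu}$. Hence $J\le|H|2^{\gamma\nu/3}\le2\nu2^{2\gamma\nu/3}\le2^{\gamma\nu}$.

(b) Ignoring up to three instance bits, take $\nu=4\kappa$. Let $F(j)$ be the fraction of inputs $u$ whose fibre has at most $2^j$ elements. Put $d=\lceil c\kappa/4\rceil$ and $\Gamma=2^{c^2\kappa/10}$.

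Let $j=\kappa-id$ for the least integer $i\ge0$ such that $F(j-d)\le F(j)/\Gamma$. Such an $i$ exists because $F$ vanishes at negative arguments. Write $F=F(j)$. Minimality gives $F\ge\Gamma^{-i}>0$, so $j\ge0$ and $i\le4/c$. Therefore
$$
F/\Gamma\ge\Gamma^{-5/c}=2^{-c\kappa/2}. \tag{3}
$$

Read $z$ as $(z_1,\dots,z_4)\in GF(2^\kappa)^4$. Say that $u$ *fits* $z$ if the first $\kappa-j$ bits of $z_1f(u)+z_2$ and the first $j$ bits of $z_3u+z_4$ vanish. For uniform $z$, a given $u$ fits with probability $2^{-\kappa}$. Two distinct inputs both fit with probability $2^{-2\kappa}$ if their images differ, and $2^{-\kappa-j}$ otherwise.

The number of fitting inputs with fibre size at most $2^j$ thus has mean $F$ and second moment at most $F+F^2+F\le3F$. By the Cauchy–Schwarz inequality, at least a fraction $F/3$ of all $z$ have a fitting input.

Consider a circuit of size at most $2^{c\kappa}/2$. Let $P(w)$ be the probability that, on uniform $z$, it outputs a fitting $u$ with $f(u)=w$. By a union bound over $u$, the images with fibre size at most $2^{j-d}$ contribute at most $F(j-d)$ to $\sum_wP(w)$.

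Every other image has probability above $2^{j-d-\kappa}$ of being $f(u)$. To invert $w$, sample $z$ conditioned on the first $\kappa-j$ bits of $z_1w+z_2$ vanishing, and run the circuit. This succeeds with probability at least $2^{\kappa-j}P(w)$. Fixing the inverter's best coins and applying Assumption E shows that these images contribute at most $2^{d-c\kappa}$. By (3), the circuit finds a fitting input with probability at most $2F/\Gamma$.

Finally, apply Fact 1 to the set of $z$ that have a fitting input, obtaining $|H|\le24\kappa/F$. A witness for $z$ is a pair $(z',u)$ such that $z'\in H$ and $u$ fits $z+z'$. By a union bound over $H$, circuits of size $2^{c\kappa}/4$ find a witness with probability at most $48\kappa/\Gamma$. So $c'=c^2/50$ works. ∎

*Proof of Lemma 1.* In both regimes, property 1 will follow from totality. Let $\mathsf C$ be a small circuit as in property 2.

*Dense regime.* We plant the instance in the arrivals and compare with guessing, in the manner of [12], [13]. Here $y\in\{0,1\}^m$ and $Y(y)$ is its support. Take $V=R_m$ from Lemma 5(a), with $\gamma=\eta_0^2$.

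Let $b$ be a string of $m$ independent Bernoulli($\lambda$) bits. Define $A(y,b)$ by using the first $|Y(y)|$ bits as the states of the links of $Y(y)$, in order, and the remaining bits for the other links. For each fixed $y$, the set $A(y,b)$ has the law of $A$.

Call $b$ *atypical* if, for some $h$, its first $h$ bits sum to more than $\lambda h+\eta_0m$. By Hoeffding's inequality, this has probability at most $me^{-2\eta_0^2m}$. Splitting according to the output word, the probability in property 2 is at most
$$
\sum_y\Pr_b\big[b\text{ is atypical and }\mathsf C(A(y,b))\text{ outputs a witness for }y\big].
$$
For fixed $b$, the map $y\mapsto\mathsf C(A(y,b))$ is a circuit of size $m^{O(1)}$. It therefore finds witnesses for at most $2^{\eta_0^2m}$ words. The sum is at most $me^{-2\eta_0^2m}2^{\eta_0^2m}=o(1)$.

*Sparse regime.* Let $k=\lceil\log_2N\rceil$. Divide the groups into blocks of $\lceil2k/\eta_0\rceil$ groups, the last possibly smaller. For every $k$-element subset $I$ of a block, $V$ requires $\omega$ to contain a witness $\omega_I$ for the instance $y_I=(y_i)_{i\in I}$ of the problem $R_{ks}$ from Lemma 5(b). There are $N^{O(1)}$ such sets $I$, so $V$ is small.

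There are at most $\eta_0m/(2k)+1\le\eta_0m/k$ blocks. So if $|A\cap Y(y)|>\eta_0m$, then for some $I$ the string $y_I$ names $k$ active links.

Fix $I$. For $z\in(\{0,1\}^s)^I$, let $A^z$ be $A$ together with the links named by $z$. If $z$ names $k$ links, then they are all active with probability $\lambda^k$, and conditioned on this $A$ has the law of $A^z$. Hence the probability that $V$ accepts and $y_I$ names $k$ active links is at most
$$
\lambda^k\sum_z\Pr\big[\text{the part }\omega_I\text{ of }\mathsf C(A^z)\text{ is a witness for }z\big].
$$
For fixed $A$, the map $z\mapsto\mathsf C(A^z)$ is a small circuit. Since $s\to\infty$, the quantity $2^{c'ks}$ grows faster than every power of $N$. Lemma 5(b) therefore bounds the expression by $(\lambda2^s)^k2^{-c'ks}\le2N\cdot2^{-c'ks}$. A union bound over $I$ completes the proof. ∎

## Appendix B: Proof of Lemma 2

We use two published results.

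**Fact 2 (codes [22]).** There are a constant $\rho_0>0$ and polynomial-time maps Enc and Dec on binary strings such that Dec recovers any message from every string within relative Hamming distance $\rho_0$ of its encoding. ⋄

**Fact 3 (PCPs of proximity [20], [21]).** There is a constant $Q_0$ with the following property. Every circuit $\Phi$ with input variables $X$ has a list of constraints, each on $Q_0$ Boolean variables taken from $X$ and a set of auxiliary variables, such that:

- the length of the list is a power of two and is polynomial in the size of $\Phi$;
- every accepted input extends to an assignment that satisfies all the constraints;
- every assignment that satisfies more than half of the constraints is, on $X$, within relative distance $\rho_0$ of an accepted input. ⋄

Options will be tuples of locally satisfying assignments, as in the reduction of [17]. The second-moment argument in Step 3 is a form of the method of Feige and Kilian [18].

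*Step 1: tests.* For each group $i$, each $\chi\in\mathbb F_2^s$ and each bit $\beta$, let the circuit $\Phi_{i,\chi,\beta}$ accept $X$ exactly when
$$
X=\mathrm{Enc}(y,\omega)\ \text{ for a pair with }\ V(y,\omega)=1\ \text{ and }\ \langle\chi,y_i\rangle=\beta .
$$
Apply Fact 3 to each of these circuits, with shared $X$ and separate auxiliary variables. Repeat the lists so that they have a common length. Add a Boolean variable $g_{i,\chi}$ for each pair $(i,\chi)$.

The *test* $(i,\chi,\iota)$ reads $g_{i,\chi}$ and the variables of the $\iota$th constraints of both $\Phi_{i,\chi,0}$ and $\Phi_{i,\chi,1}$. It passes if the constraint with $\beta=g_{i,\chi}$ is satisfied. Each test has $Q=2Q_0+1$ variable positions, and the set $\Omega$ of tests is small. A *view* of a test is an assignment to its variables that passes it.

Let $\pi$ be the law of the variable at a uniform position of a uniform test. Variables that occur in no test are set to zero and ignored.

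*Step 2: menus and tokens.* Put $\zeta=\eta_0/4$. Choose a constant $t$, and then a constant $M>t$, so that with $\Delta=(M-t)^{-1/2}$,
$$
(1-\zeta/Q)^t+2^{t+1}\Delta<\eta_0^2/L. \tag{4}
$$
We define the objects of the lemma as follows.

- A menu is an element of $\Omega^M$. An option consists of one view for each of its $M$ tests, so a menu has at most $2^{QM}$ options.
- An option blocks the link of group $i$ with label $a$ if one of its views gives some $g_{i,\chi}$ a value different from $\langle\chi,a\rangle$.
- A token is a pair $(\mathbf v,\mathbf b)$ of $t$ variables and $t$ bits. Its weight is $\prod_h\pi(v_h)$.
- An option uses this token if, for each $h\le t$, one of its views gives $v_h$ the value $b_h$.

Suppose $V(y,\omega)=1$. Set $X=\mathrm{Enc}(y,\omega)$ and $g_{i,\chi}=\langle\chi,y_i\rangle$. By Fact 3, these values extend to an assignment that passes every test. In each menu, select the option given by this assignment. No link of $Y(y)$ is blocked. At most one $\mathbf b$ is used with each $\mathbf v$, so the weight is at most $1$. This proves property 1.

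*Step 3: extracting an assignment.* Consider a selection as in property 2. Say that an assignment $\sigma$ *confirms* a test if some selected option contains a view of that test that agrees with $\sigma$. We will find a $\sigma$ that confirms at least a fraction $1-\zeta$ of the tests.

Draw a uniform menu and list its tests in uniformly random order as $\tau_1,\dots,\tau_M$. In each $\tau_h$, choose an independent uniform position, and let $v_h$ be the variable there. If the menu has a selected option, let $b_h$ be the value that the corresponding view gives to $v_h$. The $\tau_h$ are independent and uniform, and the $v_h$ are independent with law $\pi$.

For $\mathbf b\in\{0,1\}^h$, let $\mathcal E_{\mathbf b}$ be the event that the menu has a selected option and $(b_1,\dots,b_h)=\mathbf b$. Define
$$
w(\mathbf v,\mathbf b)=\Pr[\mathcal E_{\mathbf b}\mid(v_1,\dots,v_h)=\mathbf v],\qquad
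\Psi_h=E_{\mathbf v\sim\pi^h}\sum_{\mathbf b}w(\mathbf v,\mathbf b)^2 .
$$
For $h=t$, we have $w(\mathbf v,\mathbf b)>0$ only for used tokens, and $E_{\mathbf v}\sum_{\mathbf b}w(\mathbf v,\mathbf b)\ge\eta_0$. The Cauchy–Schwarz inequality gives
$$
\Psi_t\ge\eta_0^2/L. \tag{5}
$$

For each $(\mathbf v,\mathbf b)$ of length $h<t$, define a *candidate* assignment. It gives each variable $v$ a bit $\beta$ that maximizes $w(\mathbf vv,\mathbf b\beta)$. Suppose, for a contradiction, that every candidate leaves more than a fraction $\zeta$ of the tests unconfirmed.

Fix such a pair, let $\sigma$ be its candidate, and condition on $(v_1,\dots,v_h)=\mathbf v$. Write
$$
w=w(\mathbf v,\mathbf b),\qquad w_\beta(v)=w(\mathbf vv,\mathbf b\beta),\qquad \phi(\tau)=\Pr[\mathcal E_{\mathbf b}\mid\tau_{h+1}=\tau].
$$
Because the order is random, $\Pr[\mathcal E_{\mathbf b}\mid\tau_i]=\phi(\tau_i)$ for every $i>h$. The $M-h$ variables $\phi(\tau_i)-w$ are the projections of $\mathbf 1_{\mathcal E_{\mathbf b}}-w$ onto mutually orthogonal subspaces. Bessel's inequality gives $(M-h)\operatorname{Var}\phi\le1$.

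Moreover, $w_0(v)+w_1(v)=E[\phi(\tau_{h+1})\mid v_{h+1}=v]$. Hence
$$
E|\phi-w|\le\Delta,\qquad E_{v\sim\pi}|w_0+w_1-w|\le\Delta .
$$

If $\mathcal E_{\mathbf b}$ occurs and $\tau_{h+1}$ is unconfirmed, then its view disagrees with $\sigma$ at some position. That position is chosen with probability $1/Q$. Thus
$$
E\min(w_0,w_1)=\Pr[\mathcal E_{\mathbf b},\ b_{h+1}\ne\sigma(v_{h+1})]\ge(\zeta w-\Delta)/Q .
$$
Since $E\max(w_0,w_1)=w-E\min(w_0,w_1)$, we obtain
$$
\begin{aligned}
E[w_0^2+w_1^2]&\le E[(w_0+w_1)\max(w_0,w_1)]\\
&\le w\,E\max(w_0,w_1)+\Delta\\
&\le(1-\zeta/Q)w^2+2\Delta .
\end{aligned}
$$
Summing over $\mathbf b$ and averaging over $\mathbf v$ gives $\Psi_{h+1}\le(1-\zeta/Q)\Psi_h+2^{h+1}\Delta$. As $\Psi_0\le1$, it follows that $\Psi_t$ is at most the left side of (4). This contradicts (5).

So some candidate $\sigma$ confirms at least a fraction $1-\zeta$ of the tests. The sample space and the set of candidates are small, because $t$ and $M$ are constants. A small circuit can therefore compute all candidates by counting and find such a $\sigma$. It then outputs $(y,\omega)=\mathrm{Dec}(\sigma|_X)$.

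*Step 4: checking the output.* Call a pair $(i,\chi)$ *good* if more than half of its tests are confirmed. Call a group *good* if more than half of its pairs are good. At most $4\zeta m=\eta_0m<m$ groups are not good.

The assignment $\sigma$ passes every test that it confirms. So for a good pair, Facts 2 and 3 show that $V(y,\omega)=1$ and $\langle\chi,y_i\rangle=\sigma(g_{i,\chi})$. Also, some selected option gives $g_{i,\chi}$ this value.

Let $i$ be a good group and let $a\ne y_i$ be a label. Exactly half of all $\chi$ satisfy $\langle\chi,a\rangle\ne\langle\chi,y_i\rangle$, so one of them forms a good pair with $i$. Hence the link with label $a$ is blocked. ∎

## Appendix C: Proofs of Lemmas 3 and 4

Let $A_j$ be the active set of layer $j$, and let $G_j$ be the number of groups that it meets. Both $|A_j|$ and $G_j$ are binomial, with variance at most $\Lambda_j$, and $\Lambda_j\to\infty$. By (2),
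$$
EG_j\ge m_j\Big(q\lambda-\binom q2\lambda^2\Big)\ge(1-\eta/2)\Lambda_j .
$$
Chebyshev's inequality shows that, with probability $1-o(1)$, for all $j$,
$$
|A_j|\le(1+\eta/4)\Lambda_j,\qquad G_j\ge(1-3\eta/4)\Lambda_j. \tag{6}
$$

*Proof of Lemma 3.* Treat the layers independently. In layer $j$, pick one active link uniformly from every group that has one. If more than $B_j$ links are picked, keep a uniform subset of $B_j$ of them. The kept set is $Y(y^j)$ for a word $y^j$ that is zero on the remaining groups.

By Lemma 1, $V_j$ accepts $y^j$ with some witness. Take the selection given by property 1 of Lemma 2. The $r$ selections specify one link in every cell. Schedule these links, together with each kept link whose group is not touched by the tokens used in earlier layers. This set is independent.

Since $3\eta\le p$, (6) implies $G_j\ge B_j$ for large $N$. By symmetry, an active link is kept with probability
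$$
E[\min(G_j,B_j)]/\Lambda_j\ge1-p+2\eta-o(1).
$$
By (A1), at most $2r\xi m_j\le\eta^2m_j$ groups of layer $j$ are touched in every outcome. By Markov's inequality, all but $\eta m_j$ groups are touched with probability at most $\eta$.

Whether a group is touched depends only on the earlier layers. So an active link in a nonexceptional group is scheduled with probability at least $(1-\eta)(1-p+2\eta-o(1))>1-p$. ∎

*Proof of Lemma 4.* From the circuit's output, form a selection for each layer $j$. For each menu that is the $j$th coordinate of a served cell, take the $j$th option of the link scheduled in the first such cell. This selection covers at least a fraction $W$ of the menus of layer $j$. Feed it to the circuit of Lemma 2, obtaining a pair $(y^j,\omega^j)$.

With the arrivals of the other layers fixed, this pair is computed from $A_j$ by a small circuit. Note that $\eta_0m_j\le\eta\Lambda_j$. By Lemma 1, with probability $1-o(1)$, every layer with $V_j(y^j,\omega^j)=1$ satisfies
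$$
|A_j\cap Y(y^j)|\le\lambda B_j+\eta_0m_j\le(\rho+4\eta)\Lambda_j. \tag{7}
$$

Assume that (6) and (7) hold. By (6), any $\eta_0m_j$ groups of layer $j$ contain at most
$$
\eta_0m_j+|A_j|-G_j\le2\eta\Lambda_j \tag{8}
$$
active links.

If $W<\eta$, then (6) gives $D+(1-\rho)W\le1+2\eta$. Suppose instead that $W\ge\eta\ge\eta_0$. Let $j^*$ be the first layer whose selection has weight above $L$, or $r+1$ if there is none. There are three cases.

- If $j<j^*$, property 2 of Lemma 2 applies. The scheduled links of layer $j$ lie in $Y(y^j)$, apart from those in at most $\eta_0m_j$ groups. By (7) and (8), $D_j\le\rho+6\eta$.
- If $j>j^*$, then by (A2) the scheduled links of layer $j$ lie in at most $2\xi m_j\le\eta_0m_j$ groups. By (8), $D_j\le2\eta$.
- If $j=j^*$, then $D_j\le2$ by (6).

Hence $D\le\rho+6\eta+2/r\le\rho+8\eta$. Since $W\le1$, it follows that $D+(1-\rho)W\le1+8\eta$.

This bound holds outside an event of probability $o(1)$. The variable $D+(1-\rho)W$ has bounded second moment, because $D_j\le|A_j|/\Lambda_j$. So that event contributes $o(1)$ to the expectation. ∎

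## Appendix D: Proof of Theorem 2

Let $K_0$ be a constant that bounds the cell sizes of $\mathcal G_N$, and set $K=\lceil K_0/\delta\rceil$. Let $z_l$ be the probability that the rule of Lemma 3 schedules the elastic link $l$. These probabilities sum to $1$ in each cell.

We modify $\mathcal G_N$ in two ways. First, delete the exceptional groups of Lemma 3. Second, replace each elastic link $l$ by $\lfloor(K+K_0)z_l\rfloor$ copies in the same cell, with the same inelastic neighbours. Each cell then has at least $K$ links, and we keep exactly $K$ of them. The result is a $K$-cell network with $N\le n\le N^{O(1)}$.

For part 1, apply the rule of Lemma 3 in each frame, simulating the arrivals at deleted links. Replace each chosen elastic link by a uniformly random surviving copy, if it has one. Use the resulting set in all $T$ slots. Every loss constraint holds strictly, and every elastic link receives at least $T/(K+K_0)\ge(1-\delta)T/K$ packets per frame.

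For part 2, consider a scheduler of size $n^\alpha$ that supports $x$. Fix a slot and condition on the circuit selected for its frame. The frame's arrivals are independent of this circuit. Map copies back to their originals and ignore the arrivals at deleted links. This gives a small circuit for $\mathcal G_N$ with the same values of $D$ and $W$. By Lemma 4,
$$
E[D+(1-\rho)W]\le1+9\eta\quad\text{in every slot.}
$$

At least a fraction $1-\eta$ of each layer survives the deletion. By (1), the time average of $E[D]$ therefore has lower limit at least $(1-\eta)(1-p)\ge1-p-\eta$. Likewise, if $\bar x$ is the average elastic rate, the time average of $E[W]$ has lower limit at least $K\bar x/T$. Since $1-\rho\ge p$, we conclude that
$$
\frac{K\bar x}{T}\le\frac{p+10\eta}{1-\rho}\le\theta+\frac{10\eta}{p}=\theta+\delta .\qquad\blacksquare
$$
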